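# The Sharp Statistical Error of Chain-of-Thought Prompting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhang, Chen and Yang (2024) model Chain-of-Thought (CoT) prompting as Bayesian model averaging over latent tasks. Their main theorem bounds its error, with probability $1-\delta$, by a pretraining error plus $O(Hb^*\delta^{-1}\pi_*^{-1/2}Me^{-\lambda n})$. Here $n$ is the number of demonstrations, $M$ the number of competing tasks, $\lambda$ their Hellinger separation from the target task, $\pi_*$ the prior mass of the target, $H$ the reasoning length, and $b^*$ a bound on log-likelihood ratios.

We find the optimal form of this theorem. The error of the Bayesian predictor is at most $\lambda(2-\lambda)\delta^{-2}\pi_*^{-1}M(1-\lambda)^{2n}$ once $(n+1)\lambda\ge1$, and the constant $\lambda(2-\lambda)$ cannot be lowered. The same rate holds for an imperfectly pretrained model, with no factor $H$ or $b^*$. Our main result determines the worst-case error up to absolute constants, jointly in $(n,M,\pi_*,\lambda,\delta)$ and at every prompt length, for $\lambda,\pi_*\le1/2$ and $\delta\le1/10$. We also find the worst-case exponent for infinitely many tasks, and we improve the end-to-end bound for maximum likelihood pretraining.

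## 1 Introduction

A pretrained large language model (LLM) can be steered toward a task by placing solved examples in its prompt. In CoT prompting (Wei et al., 2022), each example also shows the steps that lead from the question to the answer. Hu et al. (2024) analyze this practice in a latent variable model. They show that a perfectly pretrained LLM performs Bayesian model averaging (BMA) over tasks. For a general LLM, their Theorem 5.5 states that with probability $1-\delta$,

$$
\mathtt{err}_{\rm CoT}\le O\big(Hb^*\,\delta^{-1}\pi_*^{-1/2}Me^{-\lambda n}\big)+\mathtt{err}_{\rm pre}.\tag{1.1}
$$

Under perfect pretraining, their Theorem C.1 gives $O(\delta^{-2}\pi_*^{-1}M^2e^{-2\lambda n})$. No lower bound accompanies either result. We study four questions.

- **(a)** Must imperfect pretraining cost the factor $Hb^*$ and half of the exponent?
- **(b)** What is the smallest valid bound in terms of $n$, $M$, $\pi_*$, $\lambda$ and $\delta$?
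- **(c)** Does the rate persist with infinitely many tasks?
- **(d)** What follows for pretraining and prompting combined?

For Question (a), we prove an error decomposition that is linear in the prompting error and needs no bound on likelihood ratios (Lemma 4.1). Neither loss is necessary.

Question (b) is our main concern. Theorem 4.2 gives an exponential bound whose leading constant is exact. Theorem 4.3 gives matching upper and lower bounds at every prompt length, including those at which the first term of (1.1) exceeds one. The worst-case error passes through three regimes, and one family of models is extremal in all of them.

For Question (c), Proposition 4.4 treats each countable prior separately. Under a Zipf prior with exponent $\zeta>1$, the worst-case rate is $(1-\lambda)^{2n\min\{1,\zeta-1\}}$ up to factors polynomial in $n$.

For Question (d), Corollary 5.2 combines our bounds with a standard analysis of maximum likelihood. Relative to Corollary 6.6 of Hu et al. (2024), the exponent of the prompting term doubles, and the rate in the number $N$ of documents improves from $N^{-1/4}$ to $N^{-1}$, up to logarithms.

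**Notation.** For distributions $P,Q$ on a countable set and $\alpha\in(0,1]$, let $A_\alpha(P,Q)=\mathbb E_P[(Q/P)^\alpha]$. The squared Hellinger distance is $\mathrm H^2=1-A_{1/2}$, and $\chi^2(P,Q)=\sum(P-Q)^2/Q$. We write $\mathtt{KL}(P,Q)$ for the Kullback–Leibler divergence. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only absolute constants unless stated otherwise. Throughout, $n\ge1$.

## 2 Related Works

**Bayesian Analyses of Prompting.** The Bayesian view of in-context learning is due to Xie et al. (2022), and was developed by Wies et al. (2023) and Zhang et al. (2023). The closest work to ours is Hu et al. (2024), whose model, error metric and separation assumption we use. Among later results, Wakayama and Suzuki (2026) bound a task identification error exponentially, for squared loss and sub-exponential log-likelihood increments. Jiao et al. (2026) obtain geometric decay of a task ambiguity, and Tong et al. (2026) prove eventual exponential convergence of the posterior predictive. These are upper bounds under other assumptions. They do not determine the worst-case value of the error in (1.1).

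**Risk of Bayesian Model Averaging.** Cumulative error bounds for Bayes mixtures are classical; see Lattimore et al. (2013). Grünwald and Kotłowski (2011) point out the difficulty of bounding the error at a single sample size. Compton et al. (2026) find optimal high-probability KL rates for aggregating finitely many densities. They also give matching tail bounds for BMA over two densities. Their setting has no separation parameter and no random query, and both shape the rate in Theorem 4.3.

**Techniques from Earlier Work.** Bounding posterior odds through $\sum_\theta\sqrt{\pi(\theta)}$ follows Walker (2004). Lemma B.1 is a moment argument in the style of Barron and Cover (1991) and Zhang (2006), as is our analysis of maximum likelihood. The use of sequence-level Hellinger distance to avoid horizon factors follows Foster et al. (2024); see Xu et al. (2026) for joint KL. The second part of Lemma 4.1 uses the compensation identity (Topsøe, 2001). Our contribution is the sharp passage from such moment bounds to the KL error at a random query, together with the matching constructions.

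## 3 A Latent Variable Model of CoT Prompting

**Tasks and Prompts.** Let $\Theta$ be a countable set of tasks, with a prior $\pi$ of full support. A task $\theta$ specifies the law $P_\theta$ of an example $s=(z_0,\dots,z_H)\in\mathcal L^{H+1}$, where $\mathcal L$ is finite. The query is $z_0$ and the answer is $z_H$. We write $P_\theta(x)$ for the probability of query $x$, and $P_\theta(\cdot\mid x)$ for the law of the answer to it.

Fix a target task $\theta^*$, and let $P=P_{\theta^*}$ and $\pi_*=\pi(\theta^*)$. A prompt consists of examples $s^1,\dots,s^n$ and a test query $x$, all drawn independently from $P$.

**Errors.** The BMA predictor is $\bar P=\sum_\theta\pi(\theta\mid\mathtt{prompt})P_\theta(\cdot\mid x)$. Let $\hat P$ be the law of the LLM's final answer given the prompt. Define

$$
\mathtt{err}_{\rm CoT}=\mathtt{KL}\big(P(\cdot\mid x),\hat P\big),\qquad
\mathtt{err}_{\rm pre}=\mathtt{KL}(\bar P,\hat P),\qquad
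\mathtt{err}_{\rm BMA}=\mathtt{KL}\big(P(\cdot\mid x),\bar P\big).
$$

The first two are the quantities in (1.1). Under perfect pretraining, $\mathtt{err}_{\rm CoT}=\mathtt{err}_{\rm BMA}$.

A task is a *competitor* if its answer law differs from that of $\theta^*$ at some query. Let $\Theta^\complement$ be the set of competitors.

**Assumption 3.1.** For some $\lambda\in[0,1)$, every $\theta\in\Theta^\complement$ satisfies $\mathrm H^2(P,P_\theta)\ge\lambda$.

This is the separation condition of Hu et al. (2024), except that we allow $\lambda=0$. We write

$$
\beta=1-\lambda,\qquad a_\theta=\frac{\pi(\theta)}{\pi_*},\qquad a=\frac{1-\pi_*}{\pi_*},\qquad
\xi_\pi=\beta^n\sum_{\theta\in\Theta^\complement}\sqrt{a_\theta},\qquad \xi=\beta^n\sqrt{aM}.
$$

If $|\Theta^\complement|\le M$, then $\xi_\pi\le\xi$ by Cauchy–Schwarz.

## 4 Sharp Statistical Errors of CoT Prompting

### 4.1 An Exponential Bound with the Exact Constant

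The decomposition behind (1.1) has a cross term of order $Hb^*\sqrt{\mathtt{err}_{\rm BMA}}$. We remove it by using the fact that $\bar P$ contains the true answer law as a mixture component.

**Lemma 4.1 (Linear Error Decomposition).** *If $P(\cdot\mid x)\le(1+t)\bar P$ for some $t>0$, then*

$$
\mathtt{err}_{\rm CoT}\le3\,\mathtt{err}_{\rm BMA}+(2+t)\,\mathtt{err}_{\rm pre},\tag{4.1}
$$

$$
\mathtt{err}_{\rm CoT}\le t+t\log(1+1/t)+(1+t)\,\mathtt{err}_{\rm pre}.\tag{4.2}
$$

**Theorem 4.2.** *Let Assumption 3.1 hold with $(n+1)\lambda\ge1$, and suppose $0<\xi_\pi<\infty$. For $\delta\in(0,1/2]$, put $t=\xi_\pi^2/\delta^2$.*

*(i) With probability at least $1-\delta$,*

$$
\mathtt{err}_{\rm BMA}\le\lambda(2-\lambda)\,t\le\lambda(2-\lambda)\,\frac{|\Theta^\complement|\,(1-\lambda)^{2n}}{\pi_*\,\delta^2}.
$$

*(ii) With probability at least $1-2\delta$, every LLM satisfies (4.2) and*

$$
\mathtt{err}_{\rm CoT}\le6\lambda t+(2+t)\,\mathtt{err}_{\rm pre}.
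$$

*(iii) Fix $M$, $\delta$ and $\pi_*,\lambda\in(0,1)$, and let $n\to\infty$. There are models satisfying Assumption 3.1, with $M$ competitors of equal prior mass, in which $\mathtt{err}_{\rm BMA}\ge(1-o(1))\lambda(2-\lambda)t$ with probability at least $\delta(1-\delta)$.*

Both results are proved in Appendix A. Taking $\delta$ small in (iii) shows that the constant in (i) is optimal. Under perfect pretraining, (i) improves the earlier bound by a factor of order at least $M/\lambda$. Part (ii) also doubles the exponent in (1.1) and removes $Hb^*$.

The coefficient one on $\mathtt{err}_{\rm pre}$ can be kept as well. The likelihood-ratio assumption used for (1.1) gives $\mathtt{err}_{\rm pre}\le Hb^*$. Then (4.2) yields $\mathtt{err}_{\rm CoT}\le\mathtt{err}_{\rm pre}+t\,(Hb^*+1+\log(1+1/t))$, again with the doubled exponent.

### 4.2 The Worst-Case Error at Every Prompt Length

Fix $n$, $M$, $\pi_*$, $\lambda$ and $H\ge1$. Call a model *admissible* if it satisfies Assumption 3.1, $|\Theta^\complement|\le M$ and $\pi(\theta^*)=\pi_*$. Its alphabet and the rest of its prior are arbitrary. The best possible bound at confidence $1-\delta$ is

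$$
\mathcal E(\delta)=\inf\big\{\varepsilon:\ \Pr(\mathtt{err}_{\rm BMA}>\varepsilon)\le\delta\text{ in every admissible model}\big\}.
$$

Let

$$
g=\min\Big\{1,\frac{\log(2M)}n\Big\},\qquad\mu=\max\{\lambda,g\},\qquad L=\log\big(1+\min\{a,\xi^2\}\big),
$$

and define

$$
R(\delta)=\begin{cases}
\log\big(1+\mu/\delta\big)+\min\{1,g/\delta\}\,L, & \xi>1\quad\text{(Regime I)},\\[4pt]
\log\big(1+\mu\xi/\delta\big), & \delta<\xi\le1\quad\text{(Regime II)},\\[4pt]
\dfrac{\xi^2}{\delta^2}\Big(\dfrac1n\log\dfrac{a\delta}{\xi^2}+\lambda\dfrac{\xi^2}{\delta^2}\Big), & \xi\le\delta\quad\text{(Regime III)}.
\end{cases}
$$

**Theorem 4.3 (Worst-Case Error of CoT).** *For all integers $n,M,H\ge1$ and all $\pi_*\in(0,1/2]$, $\lambda\in[0,1/2]$ and $\delta\in(0,1/10]$,*

$$
\mathcal E(\delta)\asymp R(\delta).
$$

*Moreover, in every admissible model and for every LLM, with probability at least $1-2\delta$,*

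$$
\mathtt{err}_{\rm CoT}\le C\,R(\delta)+(2+\xi^2/\delta^2)\,\mathtt{err}_{\rm pre}.
$$

The proof is in Appendix B. When $\lambda>0$, adding demonstrations moves the prompt through the regimes in order.

- In **Regime I**, a competitor can outweigh the target with constant probability and concentrate its mistakes on rare queries. The bound is informative even with no separation: for $\lambda=0$ and $\delta\ge g$, it is of order $\log(2M)\log(1/\pi_*)/(n\delta)$.
- In **Regime II**, the error is of order $\mu\xi/\delta$ whenever this quantity is below one. Thus the exponent in (1.1) describes a transient, which lasts for about $\log(1/\delta)/\lambda$ demonstrations.
- In **Regime III**, the exponent doubles. The bracket tends to $2\log(1/\beta)\asymp\lambda$, in agreement with Theorem 4.2. For large $M$, it can be much smaller than $\lambda$ early in the regime.

The extremal competitor agrees with the target after conditioning on an event, and spends its remaining mass on an answer the target never gives. The upper bound shows that a competitor with substantial posterior weight can do no more harm than this one. To prove it, we compare the affinities $A_\alpha$ at two different orders.

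### 4.3 Infinitely Many Tasks

Theorem 4.2 requires $\sum_\theta\sqrt{\pi(\theta)}<\infty$ over the competitors. For an arbitrary countable prior, define

$$
F_n(\varepsilon)=\sum_{\theta\ne\theta^*}\min\Big\{\frac{a_\theta}\varepsilon,\ \beta^n\sqrt{\frac{a_\theta}\varepsilon}\Big\}.
$$

**Proposition 4.4.** *Fix $\pi$, $\theta^*$, $n$, $\lambda\in[0,1)$ and $\varepsilon\in(0,1]$. Every model with this prior that satisfies Assumption 3.1 has $\Pr(\mathtt{err}_{\rm BMA}>\varepsilon)\le F_n(\varepsilon)$. Some such model has*

$$
\Pr\big(\mathtt{err}_{\rm BMA}\ge\varepsilon/(6n)\big)\ge\tfrac12\min\{1,F_n(\varepsilon)\}.
$$

The proof is in Appendix C. As an example, let the $k$-th task have mass proportional to $k^{-\zeta}$. Split the sum at $k=(\varepsilon\beta^{2n})^{-1/\zeta}$. With constants depending on $\zeta$ and $\theta^*$,

$$
F_n(\varepsilon)\asymp\big(\beta^{2n(\zeta-1)}/\varepsilon\big)^{1/\zeta}\quad(1<\zeta<2),\qquad
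F_n(\varepsilon)\asymp\beta^n/\sqrt\varepsilon\quad(\zeta>2).
$$

At $\zeta=2$, the second expression gains a factor $\log(e/(\varepsilon\beta^{2n}))$. For fixed $\delta<1/2$, the worst-case error is therefore $\beta^{2n\min\{1,\zeta-1\}}$ up to factors polynomial in $n$. A long tail of rare tasks can slow prompting even when each of them is well separated from the target.

## 5 Statistical Errors with a Pretrained LLM

The pretraining data are $N$ independent documents. Each consists of $T\ge n+1$ independent examples from one task drawn from $\pi$. Let $\mathbb P$ be the law of a document. Let $\mathbb P_{\hat\rho}$ maximize the likelihood over an autoregressive class $\{\mathbb P_\rho\}$, and put $\varepsilon_{\rm app}=\inf_\rho\mathtt{KL}(\mathbb P,\mathbb P_\rho)$.

**Assumption 5.1.** Every next-step probability of every $\mathbb P_\rho$ is at least $e^{-b}$. There is a set of $\mathcal N$ parameters such that each $\rho$ has some $\rho'$ in the set with $|\log\mathbb P_\rho-\log\mathbb P_{\rho'}|\le1/N$ on all documents.

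The first condition holds for a softmax layer with bounded logits. If there are $d$ bounded parameters and the log-probabilities are Lipschitz in them, then $\log\mathcal N$ is at most of order $d$ times a logarithm.

**Corollary 5.2.** *Under Assumptions 3.1 and 5.1, with the expectation taken over the documents and the prompt,*

$$
\mathbb E[\mathtt{err}_{\rm CoT}]\le18\max\Big\{\lambda,\frac1{n+1}\Big\}\xi_\pi+\frac{16(2+b)}{\pi_*}\Big(\frac{1+\log\mathcal N}N+\frac{\varepsilon_{\rm app}}2\Big).
$$

The proof is in Appendix D. The order $\lambda\xi$ of the first term is optimal for BMA when $\xi\le1/10$ and $\lambda,\pi_*\le1/2$, by Theorem 4.3 with $\delta=\xi$. We do not claim that the second term is optimal.

Corollary 6.6 of Hu et al. (2024), which holds with high probability over the documents, has terms that decay as $He^{-\lambda n/2}$ and $THN^{-1/4}$. Here $T$ and $H$ enter only through $\log\mathcal N$ and $\varepsilon_{\rm app}$. A shift of the query distribution with density ratio at most $\kappa$ multiplies our bound by $\kappa$.

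## 6 Conclusion

We have determined the worst-case prompting error of CoT in the latent variable model, up to absolute constants at every prompt length and with the exact constant for long prompts. The lower bounds use large alphabets and tasks with different supports. Faster rates are possible under further restrictions, such as a uniform lower bound on step probabilities. The sharp rate under such restrictions, and for uncountable task sets, is not addressed here.

## References

- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.
- Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4.
- Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
- Foster, D., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
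- Grünwald, P. and Kotłowski, W. (2011). Bounds on individual risk for log-loss predictors. *COLT*.
- Hu, X., Zhang, F., Chen, S. and Yang, Z. (2024). Unveiling the statistical foundations of chain-of-thought prompting methods. arXiv:2408.14511.
- Jiao, Y., Lai, Y., Lin, H., Ma, W., Qi, H. and Sun, D. (2026). Beyond the prompt in large language models: comprehension, in-context learning, and chain-of-thought. arXiv:2603.10000.
- Lattimore, T., Hutter, M. and Sunehag, P. (2013). Concentration and confidence for discrete Bayesian sequence predictors. arXiv:1307.0127.
- Tong, X., Zeng, Y. and Zhang, J. (2026). Demonstrations, CoT, and prompting: a theoretical analysis of ICL. arXiv:2603.19611.
- Topsøe, F. (2001). Basic concepts, identities and inequalities: the toolkit of information theory. *Entropy* 3.
- Wakayama, T. and Suzuki, T. (2026). In-context learning is provably Bayesian inference: a generalization theory for meta-learning. *ICML*; arXiv:2510.10981.
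- Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32.
- Wei, J. et al. (2022). Chain-of-thought prompting elicits reasoning in large language models. *NeurIPS*.
- Wies, N., Levine, Y. and Shashua, A. (2023). The learnability of in-context learning. *NeurIPS*.
- Xie, S. M., Raghunathan, A., Liang, P. and Ma, T. (2022). An explanation of in-context learning as implicit Bayesian inference. *ICLR*.
- Xu, Y., Yuan, Y. and Zhan, R. (2026). Autoregressive learning in joint KL: sharp oracle bounds and lower bounds. arXiv:2605.12316.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
- Zhang, Y., Zhang, F., Yang, Z. and Wang, Z. (2023). What and how does in-context learning learn? Bayesian model averaging, parameterization, and generalization. arXiv:2305.19420.

## A Proofs of the Results in Section 4.1

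Unlabelled sums over $\theta$ run over $\Theta^\complement$. Define the posterior odds against $\theta^*$, before and after the query is seen:

$$
u_\theta=a_\theta\prod_{i=1}^n\frac{P_\theta(s^i)}{P(s^i)},\qquad u_\theta(x)=u_\theta\frac{P_\theta(x)}{P(x)},\qquad W=\sum_\theta u_\theta,\qquad W(x)=\sum_\theta u_\theta(x).
$$

Both sums have mean at most $a$, so they are almost surely finite. Let $m=(P+\sum_\theta u_\theta P_\theta)/(1+W)$. Its answer law is

$$
m(\cdot\mid x)=\frac{P(\cdot\mid x)+\sum_\theta u_\theta(x)P_\theta(\cdot\mid x)}{1+W(x)}.
$$

Tasks outside $\Theta^\complement$ have answer law $P(\cdot\mid x)$. Hence $\bar P$ is a convex combination of $P(\cdot\mid x)$ and $m(\cdot\mid x)$, and

$$
\mathtt{err}_{\rm BMA}\le\mathtt{KL}\big(P(\cdot\mid x),m(\cdot\mid x)\big),\qquad P(\cdot\mid x)\le(1+W(x))\bar P.\tag{A.1}
$$

### A.1 Proof of Lemma 4.1

We may assume $\mathtt{err}_{\rm pre}<\infty$. On the support of $\bar P$, let $f=P(\cdot\mid x)/\bar P-1\in[-1,t]$ and $v=\log(\bar P/\hat P)$. Then

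$$
\mathtt{err}_{\rm CoT}=\mathtt{err}_{\rm BMA}+\mathtt{err}_{\rm pre}+\mathbb E_{\bar P}[fv].
$$

For $y<1$, we have $\sup_v\{yv-(e^{-v}-1+v)\}=y+(1-y)\log(1-y)\le y^2$. Taking $y=f/(1+t)$ gives

$$
\mathbb E_{\bar P}[fv]\le(1+t)\,\mathbb E_{\bar P}[e^{-v}-1+v]+\frac{\mathbb E_{\bar P}[f^2]}{1+t}.
$$

The first expectation on the right is at most $\mathtt{err}_{\rm pre}$. By Taylor's theorem, $(1+f)\log(1+f)-f\ge f^2/(2(1+t))$. So the last term is at most $2\,\mathtt{err}_{\rm BMA}$, which proves (4.1).

For (4.2), write $\bar P=(P(\cdot\mid x)+tQ)/(1+t)$, where $Q$ is a distribution. Expanding the logarithms gives

$$
\mathtt{err}_{\rm CoT}+t\,\mathtt{KL}(Q,\hat P)=(1+t)\,\mathtt{err}_{\rm pre}+\mathtt{err}_{\rm BMA}+t\,\mathtt{KL}(Q,\bar P).
$$

Now use $\mathtt{KL}(Q,\hat P)\ge0$, $\mathtt{err}_{\rm BMA}\le\log(1+t)\le t$ and $\mathtt{KL}(Q,\bar P)\le\log(1+1/t)$. ∎

### A.2 The Extremal Models

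Let $\varphi(w)=\int_0^wu(1+u)^{-2}\,du$. It satisfies $\varphi(w)\asymp\min\{1,w\}\log(1+w)$.

**Lemma A.1.** *Let $\eta\in(0,1/2]$ and $\nu\in(0,1]$. Put*

$$
p=(\eta/M)^{1/n},\qquad q=\min\{1,\beta^2/p\},\qquad t_\eta=\min\{a/\eta,\ \xi^2/\eta^2\}.
$$

*There is an admissible model in which, with probability at least $\eta(1-\eta)\nu$,*

$$
\mathtt{err}_{\rm BMA}\ge\log\Big(1+\frac{t_\eta(1-q)}{\nu(1+t_\eta)}\Big)+\min\Big\{\frac12,\frac{1-p}\nu\Big\}\,\varphi\Big(\frac{q\,t_\eta}2\Big).
$$

*Proof.* **Step 1: Construct the model.** Take $M$ tasks besides $\theta^*$, each with $a_\theta=a/M$. The intermediate steps are constant. Under $P$, the query is a bit vector $(X_\theta)$ and the answer is a bit vector $(Y_\theta)$. The $M$ pairs $(X_\theta,Y_\theta)$ are independent, with

$$
P(X_\theta=1)=\nu,\qquad P(Y_\theta=1)=p,\qquad
P(Y_\theta=0\mid X_\theta=1)=\kappa:=\max\Big\{1-p,\ \min\Big\{\frac12,\frac{1-p}\nu\Big\}\Big\}.
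$$

Such a pair exists because $\nu\kappa\le1-p$ and $\nu(1-\kappa)\le p$. Also, $(1-\kappa)/p\in[1/2,1]$.

With probability $q$, task $\theta$ draws an example from $P$ conditioned on $Y_\theta=1$. Otherwise it draws a query from $P$ conditioned on $X_\theta=1$, and answers with a new symbol $\bot$. On the support of $P$, we have $P_\theta/P=(q/p)\mathbf 1\{Y_\theta=1\}$. Thus $A_{1/2}(P,P_\theta)=\sqrt{pq}\le\beta$, and the model is admissible.

**Step 2: Compute the error.** Say that $\theta$ *survives* if $Y_\theta=1$ in all demonstrations. These events are independent, each of probability $\eta/M$. A survivor has $u_\theta=(a/M)(q/p)^n=t_\eta$, and every other $u_\theta$ is zero. With probability at least $\eta(1-\eta)\nu$, exactly one task $\theta$ survives and the test query has $X_\theta=1$.

On this event, $\bar P$ is proportional to $P(y\mid x)\big(1+t_\eta(q/p)\mathbf 1\{y_\theta=1\}\big)$ at a bit vector $y$, and to $t_\eta(1-q)/\nu$ at $\bot$. Put $w=t_\eta q(1-\kappa)/p\in[qt_\eta/2,\,t_\eta]$. Then

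$$
\mathtt{err}_{\rm BMA}=\log\Big(1+\frac{t_\eta(1-q)}{\nu(1+w)}\Big)+\Big[\log(1+w)-(1-\kappa)\log\Big(1+\frac w{1-\kappa}\Big)\Big].
$$

The bracket equals $\int_0^w\frac{\kappa u}{(1+u)(1-\kappa+u)}\,du$, which is at least $\kappa\varphi(w)$. ∎

### A.3 Proof of Theorem 4.2

**Step 1: Bound the error by a sum over competitors.** Let $B_\theta=A_{1/2}(P,P_\theta)\le\beta$. Let $B_\theta(x)$ be the same affinity between the answer laws at $x$.

Both $A_{1/2}(P,Q)$ and its square are concave in $Q$. For the square, this holds because it is a nonnegative combination of the geometric means $\sqrt{Q(y)Q(y')}$. Apply Lemma E.1 to (A.1), and use $u_\theta(x)/\sqrt{W(x)}\le\sqrt{u_\theta(x)}$. This gives

$$
\mathtt{err}_{\rm BMA}\le\sum_\theta u_\theta(x)\big(1-B_\theta(x)^2\big),\qquad
e^{\mathtt{err}_{\rm BMA}/2}-1\le3\sum_\theta\sqrt{u_\theta(x)}\,\big(1-B_\theta(x)\big).\tag{A.2}
$$

**Step 2: Take expectations.** Put $c_x=\sqrt{P(x)P_\theta(x)}$. For any $f\ge0$,

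$$
\mathbb E\big[\sqrt{u_\theta(x)}\,f(x)\big]=\sqrt{a_\theta}\,B_\theta^n\sum_xc_xf(x).
$$

We have $\sum_xc_x\le1$. We also have $\sum_xc_xB_\theta(x)\ge B_\theta$, since discarding the intermediate steps cannot decrease the affinity. Therefore $\sum_xc_x(1-B_\theta(x))\le1-B_\theta$. By Cauchy–Schwarz,

$$
\Big(\sum_xc_x\sqrt{1-B_\theta(x)^2}\Big)^2\le\Big(\sum_xc_x\Big)^2-\Big(\sum_xc_xB_\theta(x)\Big)^2\le1-B_\theta^2.
$$

The function $y^n(1-y)$ increases up to its maximum at $n/(n+1)$. So for $0\le y\le y_0\le1$, it is at most $y_0^n\max\{1-y_0,1/(n+1)\}$. Use this with $y=B_\theta$, together with subadditivity of the square root. For all $n$ and $\lambda$, we obtain

$$
\mathbb E\sqrt{W(x)}\le\xi_\pi,\qquad
\mathbb E\big[e^{\mathtt{err}_{\rm BMA}/2}-1\big]\le3\max\Big\{\lambda,\frac1{n+1}\Big\}\xi_\pi.\tag{A.3}
$$

Using it with $y=B_\theta^2$ and $(n+1)\lambda\ge1$ gives $\mathbb E\sqrt{\mathtt{err}_{\rm BMA}}\le\sqrt{\lambda(2-\lambda)}\,\xi_\pi$.

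**Step 3: Conclude.** Markov's inequality gives (i). It also gives $W(x)\le t$ with probability at least $1-\delta$, so (ii) follows from (A.1) and Lemma 4.1.

For (iii), apply Lemma A.1 with $\eta=\delta$ and $\nu=1$. As $n\to\infty$, we have $p\to1$ and $1-q\to\lambda(2-\lambda)$. For large $n$, all $M$ tasks are competitors and $t_\eta=t$, which tends to zero. ∎

## B Proof of Theorem 4.3

In this appendix, $a\ge1$, $\beta^2\ge1/4$, $\log(1/\beta^2)\le4\lambda$ and $1/n\le2g$. We prove two statements for every $\delta\in(0,1/2]$.

- **(U)** Every admissible model has $\Pr(\mathtt{err}_{\rm BMA}>CR(\delta))\le C\delta$.
- **(L)** Some admissible model has $\Pr(\mathtt{err}_{\rm BMA}\ge R(\delta)/C)\ge\delta/4$.

To see that these suffice, note that $R(\delta')\lesssim R(\delta)$ whenever $\delta/2\le\delta'\le\delta\le1/2$. Within one regime, the ratio is at most 16. In the remaining case $\delta'<\xi\le\delta$, we have $R(\delta)\ge\lambda/16$ and $R(\delta')\le2\mu$. Here $\xi\le1/2$ forces $4M\le\beta^{-2n}$, so $\mu\le4\lambda$.

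Applying (U) at $\delta/C$ and (L) at $5\delta$ now gives $\mathcal E(\delta)\asymp R(\delta)$ for $\delta\le1/10$. The bound on $\mathtt{err}_{\rm CoT}$ then follows from (4.1), (A.1) and (A.3).

### B.1 Affinities under the Posterior

If $W=0$, then $m=P$ and all the errors below vanish. Otherwise, let $v_\theta=u_\theta/W$ and define distributions on pairs $(\theta,s)$:

$$
\tilde P(\theta,s)=v_\theta P(s),\qquad\tilde Q(\theta,s)=v_\theta P_\theta(s),\qquad\tilde m=\frac{\tilde P+W\tilde Q}{1+W}.
$$

The $s$-marginals of $\tilde P$ and $\tilde m$ are $P$ and $m$. Put

$$
\tilde A_\alpha=A_\alpha(\tilde P,\tilde Q)=\sum_\theta v_\theta A_\alpha(P,P_\theta).
$$

Keeping the label $\theta$ preserves the separation: $\tilde A_{1/2}\le\beta$. This can fail for an unlabelled mixture of competitors.

**Lemma B.1.** *Fix $\alpha\in(0,1]$ and $\eta\in(0,1)$. Let $p=(\eta/M)^{1/n}$ and $\gamma=(\eta W/a)^{1/n}$. With probability at least $1-\eta$, either $W=0$ or $\tilde A_\alpha\ge p^{1-\alpha}\gamma^\alpha$.*

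*Proof.* Omit the tasks with $A_\alpha(P,P_\theta)=0$, for which $u_\theta=0$ almost surely. Let $S=\sum_\theta u_\theta^\alpha A_\alpha(P,P_\theta)^{-n}$. By Hölder's inequality, $\mathbb ES=\sum_\theta a_\theta^\alpha\le M^{1-\alpha}a^\alpha$. Since $v_\theta^\alpha\ge v_\theta$, Jensen's inequality gives $S\ge W^\alpha\tilde A_\alpha^{-n}$. By Markov's inequality, with probability at least $1-\eta$,

$$
\tilde A_\alpha^n\ge\eta\,W^\alpha M^{\alpha-1}a^{-\alpha}=(p^{1-\alpha}\gamma^\alpha)^n.\qquad∎
$$

The event for $\alpha=1$ implies $\gamma\le1$, that is, $W\le a/\eta$. The event for $\alpha=1/2$ implies $p\gamma\le\beta^2$, that is, $W\le\xi^2/\eta^2$.

### B.2 Proof of (U) in Regime I

Let $\tau=\min\{a,\xi^2\}\ge1$. Then $L=\log(1+\tau)\ge\log2$ and $a\beta^{2n}\le\tau$.

**Step 1: Split the error at a query.** Define

$$
h(x)=\frac1{P(x)}\sum_{s:\,z_0=x}\big(\sqrt{P(s)}-\sqrt{m(s)}\big)^2,\qquad
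D(x)=\mathbb E_P\Big[\Big(\log\frac{P(s)}{m(s)}-11\Big)_+\,\Big|\,z_0=x\Big].
$$

By (A.1) and data processing,

$$
\mathtt{err}_{\rm BMA}\le\mathbb E_P\Big[\log\frac{P(s)}{m(s)}\,\Big|\,z_0=x\Big]+\log\frac{m(x)}{P(x)}.
$$

We bound the right side in two ways. First, bound its last term by $m(x)/P(x)-1$, and use

$$
r-1-\log r\le C(\sqrt r-1)^2+(\log(1/r)-11)_+\qquad(r>0).
$$

This gives $\mathtt{err}_{\rm BMA}\le Ch(x)+D(x)$. Second, the triangle inequality gives $\sqrt{m(x)/P(x)}\le1+\sqrt{h(x)}$. Hence $\mathtt{err}_{\rm BMA}\le11+D(x)+2\log(1+\sqrt{h(x)})$. Use the first bound when $h(x)\le1$ and the second otherwise:

$$
\mathtt{err}_{\rm BMA}\le C\log(1+h(x))+D(x).\tag{B.1}
$$

**Step 2: Bound the averages over the query.** Let $\bar h$ and $\bar D$ be the means of $h(x)$ and $D(x)$ given the demonstrations. Fix $\eta\in(0,1/2]$ and put

$$
k=\log(e/\eta),\qquad\ell=\log(1+\tau/\eta^2)\lesssim Lk,\qquad\alpha=1/(8+\ell).
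$$

With probability at least $1-3\eta$, the events of Lemma B.1 hold at the orders $\alpha$, $1/2$ and $1$. On them,

$$
W\le\frac\tau{\eta^2},\qquad\gamma\le1,\qquad1-p\lesssim gk,\qquad\log\frac{\beta^2}\gamma\le\frac1n\log\frac\tau{\eta W}.\tag{B.2}
$$

By convexity of $\mathrm H^2$, and since $\min\{1,W\}\log(1/W)\le1$,

$$
\bar h\le2\min\{1,W\}(1-\tilde A_{1/2})\le2\min\{1,W\}\Big(1-p+\log\frac1\gamma\Big)\lesssim(\lambda+gL)\,k.
$$

If $W\le1$, then $P/m\le2$ and $\bar D=0$. Suppose $W>1$. Let $Z=\tilde Q/(\beta^2\tilde P)$ and $y=\log(1/Z)$. Since $\tilde m/\tilde P\ge\max\{e^{-\ell},Z/8\}$,

$$
\big(\log(\tilde P/\tilde m)-11\big)_+\le\min\{\ell,y\}\,\mathbf 1\{y\ge8\}.
$$

The function $\psi(Z)=1-2\alpha+2\alpha\sqrt Z-Z^\alpha$ is nonnegative, by concavity of $r\mapsto r^{2\alpha}$. For $y\ge8$ we have $\min\{1,\alpha y\}\ge8\alpha$, so

$$
\psi(Z)\ge1-e^{-\alpha y}-2\alpha\ge\tfrac14\min\{1,\alpha y\}\ge\tfrac\alpha4\min\{\ell,y\}.
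$$

Separation gives $\mathbb E_{\tilde P}\sqrt Z\le1$, and Lemma B.1 gives $\mathbb E_{\tilde P}Z^\alpha\ge p(\gamma/\beta^2)^\alpha$. The function $r\mapsto(\log(1/r)-11)_+$ is convex. Hence, by Jensen's inequality and (B.2),

$$
\bar D\le\frac4\alpha\,\mathbb E_{\tilde P}\psi(Z)\le\frac4\alpha\Big(1-p\big(\gamma/\beta^2\big)^\alpha\Big)\le\frac{4(1-p)}\alpha+\frac4n\log\frac\tau\eta\lesssim gLk^2.
$$

Integrating these two tail bounds over $\eta$ yields

$$
\mathbb E\,\bar h\lesssim\lambda+gL,\qquad\mathbb E\,\bar D^2\lesssim g^2L^2.\tag{B.3}
$$

**Step 3: Return to a random query.** With probability at least $1-\delta$, we have $h(x)\lesssim(\lambda+gL)/\delta$. The quantity $\log(1+gL/\delta)$ is at most $gL/\delta$, and also at most $\log(1+g/\delta)+L$. So $\log(1+h(x))\lesssim R(\delta)$ on this event.

If $g\le\delta$, then Markov's inequality gives $D(x)\lesssim gL/\delta\le R(\delta)$ with probability at least $1-\delta$.

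If $g>\delta$, let $w=\tau(g/\delta)^4$, so that $L\le\log(1+w)\lesssim R(\delta)$. Lemma B.1 at the orders $1/2$ and $1$ gives $\Pr(W>w)\le2(\delta/g)^2$. We always have $D(x)\le\log(1+W)$. By the conditional Markov inequality, Cauchy–Schwarz and (B.3),

$$
\Pr\big(D(x)>\log(1+w)\big)\le\frac{\mathbb E[\bar D\,\mathbf 1\{W>w\}]}L\lesssim\delta.
$$

With (B.1), this proves (U). ∎

### B.3 Proof of (U) in Regimes II and III

In Regime II, apply Markov's inequality to (A.3). With probability at least $1-\delta$, it gives $\mathtt{err}_{\rm BMA}\le2\log(1+6\mu\xi/\delta)\le12R(\delta)$.

In Regime III, let $t=\xi^2/\delta^2\le1$. Then

$$
R(\delta)=\frac tn\log\frac a{\delta t}+\lambda t^2,\qquad\frac a{\delta t}=\frac\delta{M\beta^{2n}}\ge2.
$$

Fix $\eta\in[\delta,1/2]$, so that $p\ge\beta^2\ge1/4$. With probability at least $1-2\eta$, the events of Lemma B.1 hold at the orders $1/2$ and $3/4$. On them, $W\le t(\delta/\eta)^2\le1$ and $\gamma\le1$.

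**Step 1: Bound the mass of large likelihood ratios.** Since $\tilde A_{1/2}\le\beta\le\sqrt p$,

$$
\sum\Big(\tilde Q^{1/2}-(\tilde P\tilde Q/p)^{1/4}\Big)^2=1-2p^{-1/4}\tilde A_{3/4}+p^{-1/2}\tilde A_{1/2}\le2-2\gamma^{3/4}\le2(1-\gamma).
$$

On $E=\{\tilde Q\ge64\tilde P\}$, each summand is at least $\tilde Q/4$. Therefore $\tilde Q(E)\le8(1-\gamma)$.

**Step 2: Bound the average over the query.** By data processing,

$$
\mathtt{KL}(P,m)\le\chi^2(\tilde P,\tilde m)=\sum\frac{W^2(\tilde P-\tilde Q)^2}{(1+W)(\tilde P+W\tilde Q)}.
$$

A summand is at most $W\tilde Q$ on $E$, and at most $81W^2(\tilde P^{1/2}-\tilde Q^{1/2})^2$ off $E$. Moreover, $1-\tilde A_{1/2}\le1-p\gamma\le2\lambda+(1-\gamma)$. Thus

$$
\mathtt{KL}(P,m)\lesssim W(1-\gamma)+\lambda W^2\le\frac Wn\log\frac{ea}{\delta W}+\lambda W^2.
$$

The right side increases in $W$ on $(0,1]$. Substituting $W\le t(\delta/\eta)^2$ gives

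$$
\mathtt{KL}(P,m)\lesssim(\delta/\eta)^2\big(1+\log(\eta/\delta)\big)R(\delta)\lesssim(\delta/\eta)^{3/2}R(\delta).
$$

**Step 3: Return to a random query.** For a suitable $C$, Step 2 shows that $X=\mathtt{KL}(P,m)/(CR(\delta))$ satisfies $\Pr(X>v)\le2\delta v^{-2/3}$ for all $v\in(0,1]$. This bound is trivial when $\delta v^{-2/3}>1/2$.

By (A.1) and the chain rule, the mean of $\mathtt{err}_{\rm BMA}$ given the demonstrations is at most $\mathtt{KL}(P,m)$. Therefore

$$
\Pr\big(\mathtt{err}_{\rm BMA}>CR(\delta)\big)\le\mathbb E\min\{1,X\}\le\int_0^12\delta v^{-2/3}\,dv=6\delta.\qquad∎
$$

### B.4 Proof of (L)

In Lemma A.1 we now have $q\ge1/4$. Also $1-p\ge g/2$, because $\eta\le1/2$. So with probability at least $\eta\nu/2$,

$$
\mathtt{err}_{\rm BMA}\gtrsim\log\Big(1+\frac{\min\{1,t_\eta\}(1-q)}\nu\Big)+\min\Big\{1,\frac{1-p}\nu\Big\}\min\{1,t_\eta\}\log(1+t_\eta).\tag{B.4}
$$

Each choice below has $\eta\nu\ge\delta/2$. In Regime I, it is enough to attain each of the two terms of $R(\delta)$ in a separate model.

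**Regime III.** Take $\eta=\delta$ and $\nu=1$. Then $t_\eta=t=\xi^2/\delta^2\le1$, $pq=\beta^2$ and $q^n=\delta t/a$. The right side of (B.4) is of order $t(1-q)+t^2(1-p)$. This is $\gtrsim R(\delta)$, because $1-q\ge\frac12\log(1/q)$ and $(1-p)+(1-q)\ge\lambda$.

**The term $\min\{1,g/\delta\}L$ in Regime I.** Take $\eta=1/2$ and $\nu=\delta$. Then $t_\eta\ge\min\{a,\xi^2\}\ge1$, and the second term of (B.4) suffices.

**The term $\log(1+\mu\sigma/\delta)$ in Regimes I and II, where $\sigma=\min\{1,\xi\}>\delta$.** For $\eta\le\sigma$ we have $t_\eta\ge\sigma/\eta\ge1$. There are two cases.

If $\lambda\le2g$, take $\nu=\max\{g,\delta/\sigma\}$ and $\eta=\delta/(2\nu)\le\sigma/2$. The second term of (B.4) is

$$
\gtrsim\frac g\nu\log\Big(1+\frac{\sigma\nu}\delta\Big)\gtrsim\log\Big(1+\frac{g\sigma}\delta\Big),
$$

as one checks for each of the two values of $\nu$. This suffices because $\mu\le2g$.

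If $\lambda>2g$, then $\mu=\lambda$, $2M=e^{ng}$ and $M\beta^{2n}<1$. Hence $\sigma\ge\sqrt M\beta^n$. Take $\eta=\sigma/2$ and $\nu=\delta/\sigma$. Then

$$
q^n\le\frac{2M\beta^{2n}}\sigma\le2M\beta^n\le e^{-n\lambda/2}.
$$

So $1-q\ge\lambda/4$, and the first term of (B.4) suffices. This completes the proof of Theorem 4.3. ∎

## C Proof of Proposition 4.4

**Upper bound.** By (A.2), $\mathtt{err}_{\rm BMA}\le W(x)$. Hence

$$
\Pr(\mathtt{err}_{\rm BMA}>\varepsilon)\le\sum_\theta\mathbb E\min\{1,u_\theta(x)/\varepsilon\}.
$$

Now use $\min\{1,r\}\le\min\{r,\sqrt r\}$, together with $\mathbb Eu_\theta(x)\le a_\theta$ and $\mathbb E\sqrt{u_\theta(x)}\le\beta^n\sqrt{a_\theta}$.

**Lower bound.** Let $f_\theta=\min\{1,a_\theta/\varepsilon,\beta^n\sqrt{a_\theta/\varepsilon}\}$. Choose a finite set $J\subseteq\Theta\setminus\{\theta^*\}$ with $\sum_{\theta\in J}f_\theta\ge0.9\min\{1,F_n(\varepsilon)\}$. For $\theta\in J$, put

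$$
p_\theta=f_\theta^{1/n},\qquad q_\theta=\Big(1-\frac1{2n}\Big)\Big(\frac{\varepsilon f_\theta}{a_\theta}\Big)^{1/n}.
$$

Then $q_\theta\le1-1/(2n)$ and $p_\theta q_\theta\le\beta^2$.

Use a constant query and constant intermediate steps. Under $P$, the answer consists of independent bits $(Y_\theta)_{\theta\in J}$ with means $p_\theta$. A task $\theta\in J$ draws from $P$ conditioned on $Y_\theta=1$ with probability $q_\theta$, and answers $\bot$ otherwise. Tasks outside $J\cup\{\theta^*\}$ always answer $\bot$. Assumption 3.1 holds as in Lemma A.1.

The tasks in $J$ survive independently with probabilities $f_\theta$. A survivor has $u_\theta=\varepsilon(1-1/(2n))^n\ge\varepsilon/2$. If any task survives, then

$$
\mathtt{err}_{\rm BMA}\ge-\log\big(1-\bar P(\bot)\big)\ge\frac W{2n(1+W)}\ge\frac\varepsilon{6n}.
$$

This happens with probability at least $1-\exp(-\sum_{\theta\in J}f_\theta)\ge\frac12\min\{1,F_n(\varepsilon)\}$. ∎

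## D Proof of Corollary 5.2

**Step 1: Bound the Hellinger error on documents.** Let $d_1,\dots,d_N$ be the documents. For each fixed $\rho$, the product $A_{1/2}(\mathbb P,\mathbb P_\rho)^{-N}\prod_j\sqrt{\mathbb P_\rho(d_j)/\mathbb P(d_j)}$ has mean one. Let $\rho'$ be the element of the set in Assumption 5.1 that approximates $\hat\rho$. The product at $\rho'$ has mean at most $\mathcal N$. By Jensen's inequality and the optimality of $\hat\rho$,

$$
N\,\mathbb E\big[-\log A_{1/2}(\mathbb P,\mathbb P_{\rho'})\big]\le\log\mathcal N+\frac12\,\mathbb E\sum_j\log\frac{\mathbb P(d_j)}{\mathbb P_{\rho'}(d_j)}\le\log\mathcal N+\frac{1+N\varepsilon_{\rm app}}2.
$$

Replacing $\rho'$ by $\hat\rho$ changes $\log A_{1/2}$ by at most $1/(2N)$. Since $\mathrm H^2\le-\log A_{1/2}$,

$$
\mathbb E\,\mathrm H^2(\mathbb P,\mathbb P_{\hat\rho})\le\Delta:=\frac{1+\log\mathcal N}N+\frac{\varepsilon_{\rm app}}2.
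$$

**Step 2: Pass to the answer.** Let $S$ be the first $n$ examples of a document together with the next query. Let $y$ be the answer to that query. Then

$$
\sqrt{\mathbb P(S)}\Big(\sqrt{\bar P(y)}-\sqrt{\hat P(y)}\Big)=\Big(\sqrt{\mathbb P(S,y)}-\sqrt{\mathbb P_{\hat\rho}(S,y)}\Big)+\Big(\sqrt{\mathbb P_{\hat\rho}(S)}-\sqrt{\mathbb P(S)}\Big)\sqrt{\hat P(y)}.
$$

Squaring, summing and applying data processing gives $\mathbb E_{S\sim\mathbb P}\,\mathrm H^2(\bar P,\hat P)\le4\,\mathrm H^2(\mathbb P,\mathbb P_{\hat\rho})$. The law $\hat P$ is an average of next-step laws, so $\hat P\ge e^{-b}$. By Lemma E.2,

$$
\mathbb E\,\mathbb E_{S\sim\mathbb P}[\mathtt{err}_{\rm pre}]\le8(2+b)\Delta.
$$

**Step 3: Change the task distribution.** Let $P(S)$ be the probability of the prompt under $\theta^*$. Bayes' rule gives $1+W(x)\le\mathbb P(S)/(\pi_*P(S))$. Hence, by (A.1) and (4.1),

$$
\mathbb E[\mathtt{err}_{\rm CoT}]\le3\,\mathbb E[\mathtt{err}_{\rm BMA}]+\frac2{\pi_*}\,\mathbb E\,\mathbb E_{S\sim\mathbb P}[\mathtt{err}_{\rm pre}].
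$$

Finally, $r\le2(e^{r/2}-1)$ and (A.3) give $\mathbb E[\mathtt{err}_{\rm BMA}]\le6\max\{\lambda,1/(n+1)\}\xi_\pi$. ∎

## E Technical Lemmas

**Lemma E.1.** *Let $P,Q$ be distributions on a finite set, and let $W\ge0$. Put $m=(P+WQ)/(1+W)$ and $A=A_{1/2}(P,Q)$. Then*

$$
\mathtt{KL}(P,m)\le W(1-A^2),\qquad e^{\mathtt{KL}(P,m)/2}-1\le3\sqrt W\,(1-A).
$$

*Proof.* Assume $W>0$, and sum over the support of $m$. Substituting $P=(1+W)m-WQ$ gives

$$
\mathtt{KL}(P,m)\le\sum\frac{P^2}m-1=W\Big(1-\sum\frac{PQ}m\Big).
$$

By Cauchy–Schwarz, $\sum PQ/m\ge A^2$. This proves the first claim.

For the second, Jensen's inequality and direct expansion give

$$
e^{\mathtt{KL}(P,m)/2}-1\le\sum\Big(\frac{P^{3/2}}{\sqrt m}-\frac{3P}2+\frac m2\Big)=\sum\big(\sqrt m-\sqrt P\big)^2\Big(\frac12+\sqrt{\frac Pm}\Big).
$$

Since $P/m\le1+W$, this is at most $3\sqrt{1+W}\,\mathrm H^2(P,m)$. By convexity, $\mathrm H^2(P,m)\le W(1-A)/(1+W)$. ∎

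**Lemma E.2 (Birgé and Massart, 1998, Lemma 5).** *If $P\le e^bQ$, then $\mathtt{KL}(P,Q)\le2(2+b)\,\mathrm H^2(P,Q)$.*
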